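# Limited Bandwidth Meets Hidden Modes: Word-Length Requirements of Koopman Linear Prediction and MPC in the Large Data Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based linear predictors are a standard model class for model predictive control (MPC), and in networked applications they are fitted to dither-quantized data. This article asks how fine the quantizer must be for the resulting MPC to be stabilizing. We consider the plain least-squares fit, with white training inputs, in the large data limit of a bounded trajectory.

For any system and any dictionary with nonsingular Gram matrix, quantizing the observables and inputs with resolution $\epsilon$ changes the input–output map of the predictor by at most $\Gamma\epsilon/\sqrt{24}$. Here $\Gamma$ is a disturbance gain of the unquantized predictor, and the constant is optimal.

Feedback is more demanding. For an exact lifting with stable eigenvalues $\lambda_j$, let $D=\max_{|\zeta|=1}\sum_j(1-|\lambda_j|^2)/|\zeta-\lambda_j|^2$. A finite-gain stable MPC loop remains stable if $\Gamma\epsilon\sqrt D$ is small. We prove a matching converse for every stable, controllable, single-input linear plant with large $D$ whose unconstrained MPC law is nonzero and stabilizing. In the worst case over linear dictionaries with gain at most a sufficiently large $\bar\Gamma$, stabilization takes $\frac12\log_2D+\log_2\bar\Gamma+O(1)$ fractional bits. The last term depends only on the input–output map and the horizon. Stable modes that never reach the cost can therefore determine the word-length.

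## I. Introduction

Extended Dynamic Mode Decomposition (EDMD) [1] fits a linear model to a nonlinear system after lifting its state through a dictionary of observables. Its version with inputs [2] turns predictive control into a convex program. When the training data cross a digital link, the designer must choose a word-length, and the first requirement is that the controller still stabilizes the plant.

Ataei, Maity and Goswami [3] analyzed this identification step under dither quantization. They proved that quantization acts as a regularizer in the large data regime, and as a ridge penalty of weight $\epsilon^2/12$ when the observables are quantized directly. Their bound on the relative error of the predictor matrices is of order one as soon as the Gram matrix has an eigenvalue below $\epsilon^2/12$, which is common for rich dictionaries. They studied the effect on MPC by simulation.

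For linear systems, later work gives ultimate bounds on the MPC tracking error [4] and sufficient conditions for stabilization from quantized data [5]. Perturbation bounds for certainty-equivalent control apply once the estimate is close enough to the true system [6], and they can be made dimension-free [7]. These are all sufficient conditions. The classical necessary condition is the data-rate theorem [8], which concerns the feedback channel of a known plant and counts only unstable eigenvalues. We are not aware of a matching necessary and sufficient word-length for the training data of this MPC scheme.

The main contributions are as follows.

(i) We bound the effect of quantization on multi-step predictions, with the optimal constant, and on the input-constrained MPC law (Theorem 1). No quantitative lower bound on the Gram matrix is needed.

(ii) We derive a sufficient resolution for closed-loop stability. For exact stable liftings it is proportional to $D^{-1/2}$ (Theorem 2).

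(iii) We prove that this order is necessary, plant by plant, for stable controllable single-input linear plants under unconstrained MPC, in the worst case over linear dictionaries (Theorem 3 and Corollary 1).

Section II gives the background and Section III states the problem. Section IV contains the main results, and Section V works out two examples. Section VI treats quantization of the state before lifting, and Section VII concludes. The longer proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For a sequence, $\|s\|_\tau^2=\sum_{t=0}^\tau\|s_t\|^2$. For $\Sigma\succ0$ we write $|z|_\Sigma=\|\Sigma^{-1/2}z\|$. A matrix is *Schur* if its eigenvalues lie in the open unit disc.

## II. Background

### A. Lifted linear predictors

Consider a system with dictionary $\varphi:\mathbb R^n\to\mathbb R^N$, input $u_t\in\mathbb R^m$ and regulated output $y_t$:

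$$x_{t+1}=f(x_t,u_t),\qquad y_t=C\varphi(x_t).\tag{1}$$

Let $\Psi$ and $\Phi^+$ have the columns $(\varphi(x_t),u_t)$ and $\varphi(x_{t+1})$, for $0\le t<T$. EDMD minimizes $\|\Phi^+-G\Psi\|_F$ over $G=[A,B]$ and predicts with $z_{k+1}=Az_k+Bu_k$. The lifting is *exact* if $\varphi(f(x,u))=A\varphi(x)+Bu$ identically.

### B. Dither quantization

A subtractively dithered quantizer adds an independent uniform variable to each sample, rounds to a grid of step $\epsilon$, and subtracts the same variable. In the absence of saturation, the errors are independent of each other and of the signal, and uniform on $[-\epsilon/2,\epsilon/2]$ [9]. Their variance is

$$\nu=\epsilon^2/12 .$$

We assume throughout that the quantizer does not saturate. We call $b=\log_2(1/\epsilon)$ the number of *fractional bits*. The full word-length is $b$ plus the binary logarithm of the range.

## III. Problem Statement

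**Assumption 1.** The data are bounded, are collected in open loop, and satisfy, as $T\to\infty$,

$$\frac{\Psi\Psi^\top}{T}\to\Sigma_\Psi=\begin{bmatrix}\Sigma&0\\0&I\end{bmatrix},\qquad \frac{\Phi^+\Psi^\top}{T}\to G\Sigma_\Psi,\qquad \frac{\Phi^+\Phi^{+\top}}{T}\to\Sigma^+\preceq\Sigma,\tag{2}$$

with $\Sigma\succ0$.

The form of $\Sigma_\Psi$ describes white training inputs, with all signals and $\epsilon$ measured in units of the root-mean-square input. For one bounded trajectory, which is the large data setting of [3], $\Sigma^+=\Sigma$ holds automatically. From now on $G=[A,B]$ denotes the limiting unquantized predictor defined by (2).

Until Section VI, the observables and inputs are quantized directly. By [3, Theorem 3], the fit to the quantized data converges almost surely to

$$\tilde G=[\tilde A,\tilde B]=G\Sigma_\Psi(\Sigma_\Psi+\nu I)^{-1}=[AP,\ \gamma B],\tag{3}$$

where $P=\Sigma(\Sigma+\nu I)^{-1}$ and $\gamma=1/(1+\nu)$.

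Fix a finite horizon $H\ge1$. For $z_0=z$ and $\mathbf u=(u_0,\dots,u_{H-1})$, write the predicted outputs $(Cz_1,\dots,Cz_H)$ as $Y(z,\mathbf u)=\mathcal Oz+\mathcal T\mathbf u$. Let $\mathcal U\subseteq\mathbb R^m$ be closed and convex with $0\in\mathcal U$. The MPC law $\kappa(z)$ is the first block of the minimizer of

$$\min_{\mathbf u\in\mathcal U^H}\ \|Y(z,\mathbf u)\|^2+\|\mathbf u\|^2 .\tag{4}$$

An output weight and a positive scalar input weight can be absorbed in $C$. There are no state constraints. The objects $\tilde Y,\tilde{\mathcal O},\tilde{\mathcal T},\tilde\kappa$ are defined in the same way from $\tilde G$.

As in [2], [3], the predictor is restarted from the measured state at each step, so the applied input is $u_t=\tilde\kappa(\varphi(x_t))$. **How small must $\epsilon$ be for this feedback to stabilize (1), and is it enough that $\tilde Y$ is close to $Y$?**

*Remark 1.* The question concerns the uncorrected estimator (3), and our lower bound is not information-theoretic. With unlimited data one can remove the bias by subtracting $\nu I$ from the Gram matrix, as in errors-in-variables identification [10] and the negative regularization proposed in [3].

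## IV. Prediction and Stabilization with Quantized Data

Let $\mathcal G$ be the $H\times H$ block lower-triangular Toeplitz matrix with blocks $CA^{i-j}G$, $i\ge j$. Define

$$\Gamma=\|\mathcal G\|,\qquad h=\|\mathcal O\Sigma^{1/2}\|,\qquad \eta=\frac{\Gamma\epsilon}{\sqrt{24}}.\tag{5}$$

Thus $\Gamma$ is the gain of the unquantized predictor from additive errors in $(z,u)$ to the output. It satisfies $\Gamma\le\sum_{j\ge0}\|CA^jG\|$. If $A$ is Schur, then for every horizon

$$\Gamma\le\Gamma_\infty:=\max_{|\zeta|=1}\|C(\zeta I-A)^{-1}G\|.$$

### A. Prediction

**Theorem 1 (Prediction and control law).** *Under Assumption 1, for all $z$ and $\mathbf u$,*

$$\|\tilde Y(z,\mathbf u)-Y(z,\mathbf u)\|\le\eta\,\big(|z|_\Sigma^2+\|\mathbf u\|^2\big)^{1/2},\tag{6}$$

$$\|\tilde\kappa(z)-\kappa(z)\|\le\eta\sqrt{1+h^2}\;|z|_\Sigma .\tag{7}$$

*In (6), the factor $1/\sqrt{24}$ in $\eta$ cannot be replaced by a smaller absolute constant.*

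*Proof.* See Appendix B. ∎

The lifting need not be exact. Inequality (6) gives $\|\tilde{\mathcal T}-\mathcal T\|\le\eta$. If $(z,\mathbf u)$ has the training second moment $\operatorname{diag}(\Sigma,I)$, it also shows that every scalar entry of $\tilde Y-Y$ has mean square at most $\eta^2$. The dictionary enters these two bounds only through $\Gamma$.

The optimality statement shows that the $O(\epsilon^2)$ rate of [3], valid for each fixed problem, is not uniform over problems with bounded $\Gamma$.

### B. A sufficient resolution

When $A$ is Schur with eigenvalues $\lambda_1,\dots,\lambda_N$, define

$$\Delta(\zeta)=\sum_{j=1}^N\frac{1-|\lambda_j|^2}{|\zeta-\lambda_j|^2},\qquad D=\max_{|\zeta|=1}\Delta(\zeta).\tag{8}$$

This is the peak group delay of the all-pass filter with poles $\lambda_j$. Each summand has mean one on the circle and maximum $(1+|\lambda_j|)/(1-|\lambda_j|)$. Hence

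$$D\ge N\qquad\text{and}\qquad D\ge\frac{1+|\lambda_j|}{1-|\lambda_j|}\quad\text{for all }j.\tag{9}$$

**Theorem 2 (Sufficiency).** *Let Assumption 1 hold. In each of the following cases, $\varphi(x_t)$ is square summable along every trajectory of (1) under $u_t=\tilde\kappa(\varphi(x_t))$. The gain hypotheses are required for all $x_0$, all $\tau$ and all input sequences in $\mathcal U$, with some finite $\beta(x_0)$.*

*(a) The unquantized loop satisfies $\|\Sigma^{-1/2}\varphi(x)\|_\tau\le L\|u-\kappa(\varphi(x))\|_\tau+\beta(x_0)$, and $\eta L\sqrt{1+h^2}<1$.*

*(b) The lifting is exact, $A$ is Schur, the unquantized loop satisfies $\|u\|_\tau\le M\|u-\kappa(\varphi(x))\|_\tau+\beta(x_0)$, and*

$$\Gamma\epsilon\sqrt D<\frac{\sqrt{24}}{M\sqrt{1+h^2}}.\tag{10}$$

*Proof.* Part (a) is a small-gain argument [11]. Under the quantized-data law, (7) gives

$$\|u-\kappa(\varphi(x))\|_\tau\le\eta\sqrt{1+h^2}\,\|\Sigma^{-1/2}\varphi(x)\|_\tau .$$

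Hence $\|\Sigma^{-1/2}\varphi(x)\|_\tau\le\beta(x_0)/(1-\eta L\sqrt{1+h^2})$ for all $\tau$.

In (b), $\Sigma^{-1/2}\varphi(x_t)$ is the sum of an exponentially decaying free response and the output of the stable filter $\Sigma^{-1/2}(\zeta I-A)^{-1}B$ driven by $u$. By Lemma 2 in Appendix A, this filter has gain at most $\sqrt D$. So (a) applies with $L=M\sqrt D$ and a modified $\beta$. ∎

If $\mathcal U=\mathbb R^m$, then $\kappa(z)=Kz$ is linear. When $A+BK$ is Schur, the gain hypothesis in (b) holds with the sensitivity peak

$$M=\max_{|\zeta|=1}\big\|(I-K(\zeta I-A)^{-1}B)^{-1}\big\|.\tag{11}$$

### C. A necessary resolution

Condition (10) counts every eigenvalue, including those that are unobservable from $y$. We now show that it must do so. Let $\mathcal U=\mathbb R$, and consider a controllable single-input plant

$$x_{t+1}=A_0x_t+B_0u_t,\qquad y_t=C_0x_t,\qquad A_0\text{ Schur}.\tag{12}$$

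The training data are one trajectory with bounded i.i.d. inputs of mean zero and variance one. Choose coordinates in which the controllability Gramian is $I$, so that $A_0A_0^\top+B_0B_0^\top=I$.

A *linear dictionary* is $\varphi(x)=Sx$ with $S$ invertible and $C=C_0S^{-1}$. Every such dictionary is exact and satisfies Assumption 1 almost surely. All of them yield the same unquantized law $u=K_0x$. Set

$$g_j=C_0A_0^jB_0,\qquad \ell=\sum_{j\ge0}(j+1)\|g_j\|,\qquad k_0=\|K_0\|,\qquad \ell_1=\ell\,(1+2/k_0).$$

**Theorem 3 (Necessity).** *For the plant (12), let $k_0>0$ and $\bar\Gamma\ge2\ell$. If*

$$\frac{1250\,\ell_1^2}{\sqrt D}\le\bar\Gamma\epsilon\le\frac{k_0}{\sqrt{1+\ell^2}},\tag{13}$$

*then there is a linear dictionary with $\Gamma\le\bar\Gamma$ for which the closed loop under $u_t=\tilde\kappa(\varphi(x_t))$ has an eigenvalue of modulus greater than one.*

*Proof.* See Appendix C. The numerical constant is not optimized. ∎

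Let $\epsilon^*$ be the supremum of the numbers $\epsilon_0$ such that the closed loop is asymptotically stable for all $\epsilon<\epsilon_0$ and all linear dictionaries with $\Gamma\le\bar\Gamma$.

**Corollary 1 (Word-length law).** *For the plant (12), suppose that $K_0\neq0$, that $A_0+B_0K_0$ is Schur, that $\bar\Gamma\ge2\ell$, and that $\sqrt D\ge1250\,\ell_1^2\sqrt{1+\ell^2}/k_0$. Then*

$$\frac{\sqrt{24}}{M\sqrt{1+\ell^2}}\le\bar\Gamma\epsilon^*\sqrt D\le1250\,\ell_1^2 .$$

*In fractional bits,*

$$\log_2\frac1{\epsilon^*}=\frac12\log_2D+\log_2\bar\Gamma+O(1).\tag{14}$$

*The $O(1)$ term and the lower limit on $D$ depend only on $(g_j)$ and $H$.*

*Proof.* The left inequality follows from Theorem 2(b) and the bound $h\le\ell$ proved in Appendix C. For the right inequality, apply Theorem 3 at the left endpoint of (13).

It remains to check the dependence of the constants. We have $K_0A_0^iB_0=-r\,(g_{i+1},\dots,g_{i+H})$, where $r$ is the first row of $(I+\mathcal T^\top\mathcal T)^{-1}\mathcal T^\top$ and acts on the stacked vector. These numbers depend only on $(g_j)$ and $H$. They determine $M$ in (11), and also $k_0^2=\sum_i(K_0A_0^iB_0)^2$. ∎

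*Remark 2.* A given transfer function can be realized with any additional stable poles: multiply its numerator and denominator by the same real polynomial and use the controllable canonical form. Hence $D$ can be made arbitrarily large while all the constants above stay fixed. At the critical resolution the prediction error bound $\eta$ is $O(D^{-1/2})$. The loop can thus be unstable while the predictor is arbitrarily accurate.

*Remark 3.* The mechanism is observation spillover, familiar from flexible structures [12]. The fit averages nearly redundant observables to suppress quantization noise, which mixes hidden modes into its estimate of the output. The predictor damps those modes through $P$, but the plant does not, and restarting from $\varphi(x_t)$ feeds them back. The effect of such re-encoding on local stability is studied in [13].

*Remark 4.* Output feedback does not pay for $D$. Let $A$ be Schur. Then $\tilde A$ is also Schur by Lemma 1, and by (6) the two transfer functions differ by at most $\Gamma_\infty\epsilon/\sqrt{24}$. A linear controller from $y$ to $u$ that stabilizes the quantized predictor with a larger additive robustness margin therefore stabilizes the unquantized one.

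## V. Case Studies

### A. One slow hidden mode

This example is solved directly and gives much closer constants. For $0<\rho<1$, let

$$y_{t+1}=\tfrac12y_t+u_t,\qquad q_{t+1}=\rho q_t+\sqrt{1-\rho^2}\,\big(\tfrac34y_t-\tfrac12u_t\big).$$

Take $H=1$, $\mathcal U=\mathbb R$, and $\varphi=(y,\ y-\theta q)$ with $\theta=\sqrt{2\nu}=\epsilon/\sqrt6$. In the training data, $y$ and $q$ are uncorrelated with variances $4/3$ and $1$. Also $D=3+D_\rho$, where $D_\rho=(1+\rho)/(1-\rho)$.

The unquantized law is $u=-y/4$, with $\Gamma=\sqrt5/2$, $h=1/\sqrt3$ and $M=6/5$. By (10), the quantized-data loop is stable if $\epsilon\sqrt D<\sqrt{10}$.

The two quantized observables measure $y$ with uncorrelated errors of variances $\nu$ and $3\nu$. The best linear estimate of $y$ therefore has the weights $(3,1)/(4+9\nu/4)$. The quantized-data law is

$$u=-k\Big(y-\frac{\theta q}{4}\Big),\qquad k=\frac{\gamma}{2(1+\gamma^2)(1+9\nu/16)},$$

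and $k\ge0.247$ for $\epsilon\le1/2$.

The static gains from $u$ to $y$ and $q$ are $2$ and $\sqrt{D_\rho}$. The return difference at $\zeta=1$ is thus $1+k(2-\theta\sqrt{D_\rho}/4)$, which is negative if $\epsilon\sqrt{D_\rho}>59.3$. It tends to one as $\zeta\to+\infty$, so it then has a real zero beyond one.

The loop is therefore unstable if $\epsilon\le1/2$ and $\epsilon\sqrt D\ge60$. The two thresholds are less than $4.3$ bits apart, and $\eta<0.23\,\epsilon$ for every $\rho$.

### B. A hidden transport line

Slow eigenvalues are not required. Append $N_0$ hidden poles at the origin to a fixed plant with a nonzero stabilizing MPC law, as in Remark 2. This is the spectrum of a discretized transport line. Each such pole adds exactly one to $\Delta$, so $D=N_0+O(1)$.

By (14), with $\bar\Gamma$ fixed, the worst case requires $\frac12\log_2N_0+O(1)$ fractional bits. Each doubling of the lifted dimension asymptotically costs half a bit, although the prediction guarantee (6) keeps the same constant.

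## VI. Extension: Quantized States

The main scheme of [3] quantizes the state first and uses $\varphi(x_t+e_t)$. For $\varphi(x)=x$ the two schemes coincide. Theorem 3 therefore applies to both, since $Sx$ may be regarded as the measured state.

The upper bounds extend to nonlinear dictionaries if the reference is the smoothed dictionary

$$\bar\varphi(x)=\mathbb E\,\varphi(x+e),\qquad e\text{ uniform on }[-\epsilon/2,\epsilon/2]^n .$$

**Theorem 4 (Quantized states).** *Let $\varphi$ be Lipschitz with constant $c_\varphi\ge1$. Suppose that Assumption 1 holds for $\bar\varphi$, and that the time average of $\operatorname{Cov}_e\varphi(x_t+e)$ converges. Let $\tilde G$ be the limiting fit to quantized states and inputs. Then (6), (7) and Theorem 2 hold with $\epsilon$ replaced by $\sqrt{12}\,c_\varphi\epsilon/\pi$, and with $\bar\varphi$ in place of $\varphi$ in the reference predictor, the MPC initialization and the statement of Theorem 2.*

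*Proof.* Conditionally on the trajectory, the vectors $\varphi(x_t+e_t)-\bar\varphi(x_t)$ and the input errors are independent, centered and uniformly bounded. Apply Kolmogorov's strong law, separately to even and odd $t$ for products of consecutive errors. The quantized Gram matrix tends to $\Sigma_\Psi+\Omega$, and the cross-moment tends to $G\Sigma_\Psi$. Here $\Omega=\operatorname{diag}(\Omega_\varphi,\nu I)$ and $\Omega_\varphi$ is the averaged covariance. Thus $\tilde G=G\Sigma_\Psi(\Sigma_\Psi+\Omega)^{-1}$.

The Poincaré inequality on a cube of side $\epsilon$ gives $\operatorname{Var}_e\,a^\top\varphi(x+e)\le c_\varphi^2\epsilon^2/\pi^2$ for unit vectors $a$. Hence $\|\Omega\|\le c_\varphi^2\epsilon^2/\pi^2$. The proofs of (6), (7) and Theorem 2 use the quantizer only through Lemma 1, which allows any $\Omega\succeq0$. ∎

Suppose that the dictionary spans a translation-invariant space of polynomials, as the Korteweg–de Vries dictionary of [3] does. Smoothing preserves that space and the highest-degree terms of each polynomial. The reference predictor is then the ordinary unquantized predictor written in another basis.

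## VII. Conclusions

In the large data regime with white inputs, accurate prediction from quantized observables only requires $\Gamma\epsilon$ to be small. For exact stable liftings, a finite-gain stable MPC loop is preserved when $\Gamma\epsilon\sqrt D$ is small. For the single-input linear plants of Corollary 1, the extra factor $\sqrt D$ is unavoidable in the worst case over dictionaries.

For inexact liftings, our stability guarantee uses the closed-loop gain $L$ rather than the spectrum. Finite data, state constraints and training under feedback are not treated here.

## Appendix

### A. Some preliminary results

The limiting Gram matrix of $(\Phi^+,\Psi)$ is positive semidefinite. Its Schur complement and (2) give

$$A\Sigma A^\top+BB^\top=G\Sigma_\Psi G^\top\preceq\Sigma^+\preceq\Sigma.\tag{15}$$

Lyapunov inequalities of this type are the classical reason for the stability of least-squares models [14]. The first lemma also keeps track of the energy that quantization removes.

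**Lemma 1.** *Let $\Omega\succeq0$ and $\tilde G=G\Sigma_\Psi(\Sigma_\Psi+\Omega)^{-1}$. For $\psi=(z,u)$, put $z^+=\tilde G\psi$ and $d=\Omega(\Sigma_\Psi+\Omega)^{-1}\psi$. Then $z^+=G(\psi-d)$ and*

$$\|d\|^2\le\tfrac12\|\Omega\|\,\big(|z|_\Sigma^2+\|u\|^2-|z^+|_\Sigma^2\big).$$

*If $\Omega=\nu I$, then $\tilde A$ is Schur.*

*Proof.* Let $w=(\Sigma_\Psi+\Omega)^{-1}\psi$. Then $d=\Omega w$ and $z^+=G\Sigma_\Psi w=G(\psi-d)$. By (15), $\|\Sigma^{-1/2}G\Sigma_\Psi^{1/2}\|\le1$, so $|z^+|_\Sigma^2\le w^\top\Sigma_\Psi w$. On the other hand,

$$|z|_\Sigma^2+\|u\|^2=\psi^\top\Sigma_\Psi^{-1}\psi=w^\top\Sigma_\Psi w+2w^\top\Omega w+d^\top\Sigma_\Psi^{-1}d .$$

Subtracting and using $\|d\|^2\le\|\Omega\|\,w^\top\Omega w$ proves the inequality.

With zero inputs, the inequality telescopes and $d_k\to0$. For $\Omega=\nu I$ the map $\psi\mapsto d$ is invertible, so $z_k\to0$ from every initial state. ∎

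Put $A_0=\Sigma^{-1/2}A\Sigma^{1/2}$, $B_0=\Sigma^{-1/2}B$ and $F(\zeta)=(\zeta I-A_0)^{-1}B_0$. By (15), $A_0A_0^\top+B_0B_0^\top\preceq I$. For the plant (12) with a symmetric positive definite $S$, these are the matrices in (12).

The equality case of the next lemma is the reproducing-kernel formula familiar from identification with rational orthonormal bases [15].

**Lemma 2.** *If $A$ is Schur and $|\zeta|=1$, then $\|F(\zeta)\|_F^2\le\Delta(\zeta)$. Equality holds if $A_0A_0^\top+B_0B_0^\top=I$.*

*Proof.* Let $R=(\zeta I-A_0)^{-1}$. Since $I-A_0A_0^\top=\bar\zeta(\zeta I-A_0)+A_0(\bar\zeta I-A_0^\top)$,

$$FF^*\preceq R(I-A_0A_0^\top)R^*=\bar\zeta R^*+\zeta R-I .$$

The trace of the right side is $\sum_j\big(2\operatorname{Re}\frac{\zeta}{\zeta-\lambda_j}-1\big)=\Delta(\zeta)$. ∎

Dictionaries are real, so we need a real version of this equality. For $v\in\mathbb F^N$, let $[v]=v$ if $\mathbb F=\mathbb R$, and $[v]=[\operatorname{Re}v,\operatorname{Im}v]\in\mathbb R^{N\times2}$ if $\mathbb F=\mathbb C$. Write $\sigma_{\min}[v]$ for the minimum of $\|[v]a\|$ over real unit vectors $a$.

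**Lemma 3.** *Let $m=1$, let $A_0$ be Schur, and let $A_0A_0^\top+B_0B_0^\top=I$. There are $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\zeta\in\mathbb F$ with*

$$|\zeta|>1,\qquad\|F(\zeta)\|\le\sqrt D,\qquad\sigma_{\min}[F(\zeta)]\ge\sqrt D/5 .$$

*Proof.* Let $\zeta_0=e^{i\omega}$ maximize $\Delta$.

Suppose first that $|\sin\omega|\ge2/D$, and take $\mathbb F=\mathbb C$. The $N\times(N+1)$ matrix $U=[A_0,B_0]$ has orthonormal rows, so $U^\top U=I-ss^\top$ for a real unit vector $s$. Write $F=F(\zeta_0)$ and $a=(F,1)$, so that $Ua=\zeta_0F$. Comparing norms gives $|s^\top a|=1$. Comparing bilinear squares gives $(\zeta_0^2-1)F^\top F=1-(s^\top a)^2$. Therefore

$$|F^\top F|\le1/|\sin\omega|\le D/2 .$$

The eigenvalues of $[F]^\top[F]$ are $(\|F\|^2\pm|F^\top F|)/2$. By Lemma 2, both are at least $D/4$.

Otherwise take $\mathbb F=\mathbb R$. One of the points $\zeta_1=\pm1$ satisfies $|\zeta_1-\zeta_0|\le\sqrt2\,|\sin\omega|\le3/D$. By (9), $|\zeta_0-\lambda_j|\ge1-|\lambda_j|\ge1/D$. Hence $|\zeta_1-\lambda_j|\le4|\zeta_0-\lambda_j|$, and $\|F(\zeta_1)\|^2=\Delta(\zeta_1)\ge D/16$.

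In both cases $\sigma_{\min}\ge\sqrt D/4$ at a point of $\mathbb F$ on the unit circle. Move this point slightly outward along its ray. The lower bound follows by continuity, and the upper bound follows from the maximum principle outside the disc. ∎

### B. Proof of Theorem 1

*Prediction.* Run the quantized predictor from $z$ with inputs $\mathbf u$, and apply Lemma 1 with $\Omega=\nu I$ at every step. Then $\tilde Y-Y=-\mathcal G\mathbf d$, where $\mathbf d=(d_0,\dots,d_{H-1})$. Telescoping gives

$$\|\mathbf d\|^2\le\frac\nu2\big(|z|_\Sigma^2+\|\mathbf u\|^2\big).$$

Since $\nu/2=\epsilon^2/24$, this proves (6).

*Control law.* Let $\mathbf u$ and $\mathbf u+\delta$ be the minimizers for the unquantized and quantized predictors. Put $\mathbf y=Y(z,\mathbf u)$ and $\mathbf e=\tilde Y(z,\mathbf u)-\mathbf y$. The optimality conditions on the convex set $\mathcal U^H$ give

$$\langle\mathbf u,\delta\rangle+\langle\mathbf y,\mathcal T\delta\rangle\ge0\ge\langle\mathbf u+\delta,\delta\rangle+\langle\mathbf y+\mathbf e+\tilde{\mathcal T}\delta,\tilde{\mathcal T}\delta\rangle .$$

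Consequently,

$$\|\delta\|^2+\|\tilde{\mathcal T}\delta\|^2\le\langle\mathbf y,(\mathcal T-\tilde{\mathcal T})\delta\rangle-\langle\mathbf e,\tilde{\mathcal T}\delta\rangle\le\eta\|\mathbf y\|\|\delta\|+\|\mathbf e\|\|\tilde{\mathcal T}\delta\| .$$

By the Cauchy–Schwarz inequality and (6),

$$\|\delta\|^2\le\eta^2\|\mathbf y\|^2+\|\mathbf e\|^2\le\eta^2\big(|z|_\Sigma^2+\|\mathbf y\|^2+\|\mathbf u\|^2\big).$$

The zero input is feasible, so $\|\mathbf y\|^2+\|\mathbf u\|^2\le\|\mathcal Oz\|^2\le h^2|z|_\Sigma^2$. This proves (7).

*Optimality.* Take $x_{t+1}=ax_t+\sqrt{2\nu}\,u_t$ with $0<a<1$ and $\varphi(x)=y=x$. Then $\Sigma=2\nu/(1-a^2)$, $P=2/(3-a^2)$ and $\Gamma_\infty=\sqrt{a^2+2\nu}/(1-a)$. The static gains of the two predictors differ by

$$\frac{\sqrt{2\nu}}{1-a}\Big(1-\gamma\,\frac{3-a^2}{3+a}\Big).$$

Constant inputs show that $\lim_{H\to\infty}\|\tilde{\mathcal T}-\mathcal T\|$ is at least this number. As $a\to1$, its ratio to $\Gamma_\infty\sqrt{\nu/2}$ tends to $\sqrt{1+2\nu}/(1+\nu)$. This tends to one as $\epsilon\to0$. ∎

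### C. Proof of Theorem 3

We build a family of dictionaries in which a resonant direction of the plant has an amplitude far below the quantization noise. A fixed-point argument then selects a member of the family with a prescribed unstable closed-loop pole.

*Step 1: Preliminary bounds.* Since the Gramian is $I$, we have $\|C_0A_0^j\|^2\le\sum_{i\ge j}\|g_i\|^2$. Also $C_0A_0^jF(\zeta)=\sum_{i\ge0}\zeta^{-i-1}g_{i+j}$ for $|\zeta|\ge1$. Therefore

$$\sum_{j\ge0}\|C_0A_0^j\|\le\ell,\qquad\sum_{j\ge1}\|C_0A_0^jF(\zeta)\|\le\ell .\tag{16}$$

In particular, $h\le\ell$ for every linear dictionary.

The unconstrained minimizer of (4) is $-(I+\mathcal T^\top\mathcal T)^{-1}\mathcal T^\top\mathcal Oz$. The matrix multiplying $\mathcal Oz$ has norm at most $1/2$, whatever $\mathcal T$ is. Thus

$$|\kappa(z)|\le\tfrac12\|\mathcal Oz\|,\qquad|\tilde\kappa(z)|\le\tfrac12\|\tilde{\mathcal O}z\|.\tag{17}$$

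It follows that $k_0\le\ell/2$ and $\ell_1\ge4$. Put $\bar\eta=\bar\Gamma\epsilon/\sqrt{24}$ and $X=\bar\eta\sqrt D$. Condition (13) implies

$$X\ge250\,\ell_1^2,\qquad\bar\eta\sqrt{1+h^2}\le k_0/4,\qquad 2/k_0\le\sqrt D/10 .\tag{18}$$

*Step 2: The dictionaries.* Take $\mathbb F$ and $\zeta$ from Lemma 3, and let $c=K_0^\top/k_0$. For $\alpha$ in $\mathcal B=\{\alpha\in\mathbb F:|\alpha|\le2/k_0\}$, set

$$v=F(\zeta)-\alpha c .$$

By Lemma 3, (16) and (18),

$$\|v\|\le1.1\sqrt D,\qquad\sigma_{\min}[v]\ge\sqrt D/10,\qquad\sum_{j\ge1}\|C_0A_0^jv\|\le\ell_1 .\tag{19}$$

Let $\Pi$ be the orthogonal projection onto the range of $[v]$. It is continuous in $\alpha$, because $[v]$ has full column rank. Define

$$S=I-\Pi+\theta\Pi,\qquad\theta=\frac{20\,\ell_1}{\bar\Gamma\sqrt D}.$$

For the dictionary $\varphi(x)=Sx$ we have $\Sigma=S^2$, $|Sx|_\Sigma=\|x\|$, and

$$CA^jG=C_0A_0^j\,[A_0(I-\Pi),\ B_0]+\theta^{-1}[C_0A_0^{j+1}\Pi,\ 0].$$

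Here $\|[A_0(I-\Pi),B_0]\|\le1$, and $\|C_0A_0^{j+1}\Pi\|\le\|C_0A_0^{j+1}v\|/\sigma_{\min}[v]$. Summing over $j$ gives

$$\Gamma\le\ell+\frac{10\,\ell_1}{\theta\sqrt D}=\ell+\frac{\bar\Gamma}2\le\bar\Gamma .$$

So every dictionary in the family is admissible.

Write its quantized-data law as $u=\tilde K_\alpha x$. The real row vector $\tilde K_\alpha$ is continuous in $\alpha$. By (7) and (18),

$$\|\tilde K_\alpha-K_0\|\le k_0/4 .\tag{20}$$

*Step 3: The controller responds weakly to $v$.* Extend all real linear maps to complex vectors, which preserves their norms. Since $P$ commutes with $S$, the quantized predictor in the coordinates $x$ is $[A_0P,\gamma B_0]$. Moreover $Pv=pv$, where

$$p=\frac{\theta^2}{\theta^2+\nu}\le\frac{\theta^2}{\nu}=\frac{200\,\ell_1^2}{X^2}.$$

Start this predictor from $v$ with zero input. Its next state is $pA_0v$, which has norm at most $p\|v\|$, and its first output is $pC_0A_0v$. By (6), applied from that next state, the remaining $H-1$ outputs differ from $(pC_0A_0^jv)_{j=2}^H$ by at most $\bar\eta\,p\|v\|$ in norm.

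By (19), the whole free response therefore has norm at most $p(\ell_1+1.1X)$. Now (17) and (18) give

$$|\tilde K_\alpha v|\le\frac{100\,\ell_1^3}{X^2}+\frac{110\,\ell_1^2}{X}\le\frac12 .\tag{21}$$

*Step 4: Placing the pole.* Since $F(\zeta)=v+\alpha c$ and $K_0c=k_0$,

$$\tilde K_\alpha F(\zeta)=\alpha k_0+E(\alpha),\qquad E(\alpha)=\alpha(\tilde K_\alpha-K_0)c+\tilde K_\alpha v .$$

The function $E:\mathcal B\to\mathbb F$ is continuous, and $|E|\le1$ by (20) and (21). Hence $\alpha\mapsto(1-E(\alpha))/k_0$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\tilde K_\alpha F(\zeta)=1$. For this dictionary,

$$(A_0+B_0\tilde K_\alpha)F(\zeta)=A_0F(\zeta)+B_0=\zeta F(\zeta).$$

Since $F(\zeta)\ne0$ and $|\zeta|>1$, the closed loop has an eigenvalue outside the unit circle. ∎
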